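# Low-Overhead Off-Grid Channel Estimation for Multiuser Wideband Massive MIMO Without Path Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wunder, Stefanatos, Flinth, Roth and Caire proved that, with a massive array, the number of pilot subcarriers is governed by the number $K$ of paths sharing an angle, however many paths there are in total. Their theorem requires all delays and angles to lie on the DFT grid, and it limits the number of users per pilot group to the ratio of symbol duration to delay spread. We remove both requirements. Delays and angles may be arbitrary and arbitrarily close, provided that each beamwidth contains at most $K$ paths. For $U$ users with $L$ paths each and $N$ subcarriers, we give a pilot design and an estimator built from convex programs. Its error is at most a constant times the noise level, plus $\eta$ times the norm of the path gains. It uses $K\log(1/\eta)\log(UN)$ pilots, up to a factor polylogarithmic in $K$, $L$ and $\log(1/\eta)$. The earlier off-grid guarantee covers one user with separated angles and uses on the order of $K\eta^{-1}\log^4N$ pilots. We also prove that order $K\log(1/\eta)$ pilots are necessary, and that uniformly random pilots can require order $\eta^{-2}$.

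**Index Terms.** Massive MIMO, OFDM, off-grid channel estimation, pilot design, hierarchical sparsity, adaptive filtering.

## I. Introduction

Pilot subcarriers are a scarce resource in the massive MIMO uplink, whereas antennas are plentiful. A large array sorts the incoming paths by angle, so the pilots should only have to resolve the few paths within one beam. This argument is exact when all paths lie on a delay-angle grid. Physical paths do not, and each of them leaks into all beams and delay taps. This paper determines, up to logarithmic factors, how many pilots the leakage costs.

### A. Related Work

Consider $N$ subcarriers, $M$ antennas, a delay spread of $D$ samples, and $U$ user equipments (UEs), of which $V$ are active with $L$ paths each. The main theorem of Wunder et al. [1, Thm. 9], in its pilot-saving frequency-space form, guarantees stable estimation from

$$N_p\gtrsim K\log^4N \ \text{ pilots},\qquad M_p\gtrsim VL\log^4M \ \text{ antennas}.$$

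Here $K=K_VK_L$ bounds the number of paths per angle. The theorem assumes on-grid paths and $U\le N/D$. For off-grid paths, [1] gives a sparse approximation bound and simulations.

The closest off-grid recovery guarantee known to us is [2, Thm. 3]. It concerns one UE whose distinct angles are at least $2K_\theta/M$ apart. With $N_p\gtrsim KK_\tau\log^4N$, it states an error floor of order $(K_\theta^{-1}+K_\tau^{-1})\sum_p|\rho_p|$, where $\rho_p$ are the path gains. A relative floor $\eta$ therefore costs a factor $1/\eta$ in both pilots and angular separation.

Hierarchical compressed sensing has since been extended to more general measurements [3], [4], with the sparsity still taken in a fixed basis. The restricted isometry bounds of [5]–[7] can be substituted into the proof in [1]. The most recent one [7] reduces the pilot count to order $K\log(2K)\log N$, but leaves both assumptions in place.

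The two-dimensional gridless methods of [8], [9] need incoherence or separation. They also sample scattered entries, whereas here almost all rows of the channel matrix are missing entirely. One-dimensional results without separation exist, for example [10] and, for Gaussian measurements, [11]. Applied antenna by antenna, they need at least as many pilots as there are paths.

Our estimator fits a reproducing filter to the data by convex optimization. This idea, and its analysis by commuting the fitted filter with an ideal one, are due to Nemirovski, Juditsky and their collaborators; see [12], [13]. We also borrow Hankel lifting [8], [11], random signatures [14], the square-root LASSO [15], and the level-set sampling argument of [5], [6].

### B. Contributions

- We prove an off-grid version of [1, Thm. 9] with no separation, incoherence or randomness assumption on the channel (Theorem 7). The error floor decays almost exponentially in the number of pilots.
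- The condition $U\le N/D$ is removed. The pilot count grows with $\log U$ and involves neither $V$ nor $M$.
- We show that the floor is unavoidable and that our dependence on $K$ and $\eta$ is nearly optimal. We also show that the uniform pilot placement of [1] cannot attain it (Theorem 9).

The new tool is a matrix-valued filter that runs along the array and acts on Hankel matrices formed across subcarriers. Its Frobenius norm at each angle is controlled by the local number of paths. It therefore turns an arbitrary estimation error into one that is compressible in delay, beam by beam.

### C. Notation

We write $[N]=\{0,\dots,N-1\}$. The Euclidean norm of all entries of an array is $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Angles are taken modulo one, and $|\theta-\theta'|$ is the wrap-around distance. The letters $C,c$ denote positive universal constants that may change between occurrences.

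For a sequence $f$ on $\mathbb Z_T$, identified with $[T]$, put $\omega=e^{j2\pi/T}$ and $f^\wedge(l)=T^{-1}\sum_tf(t)\omega^{-lt}$. Then $\|f^\wedge\|=\|f\|/\sqrt T$, and Cauchy–Schwarz gives, for scalar sequences,

$$\|(x*y)^\wedge\|_1\le\|x\|\,\|y\|.\tag{1}$$

The *trapezoid* of an integer interval $J$ with ramp $b$ is $b^{-1}$ times the convolution of the indicators of two intervals of lengths $b$ and $|J|+b-1$, placed so that it equals one on $J$. It takes values in $[0,1]$ and vanishes at distance $b$ or more from $J$.

## II. Off-Grid Wideband Massive MIMO Channel Model

The base station has a uniform linear array. The channel of UE $u\in[U]$ at subcarrier $n\in[N]$ and antenna $m\in[M]$ is

$$H_u(n,m)=\sum_{p\in\mathcal P_u}\rho_p\,e^{-j2\pi n\tau_p}e^{j2\pi m\theta_p}.$$

The path sets $\mathcal P_u$ are disjoint. The normalized delays $\tau_p\in[0,\alpha]$, the angles $\theta_p$ and the gains $\rho_p\in\mathbb C$ are arbitrary. Here $\alpha\le1$ and $D=\lfloor\alpha N\rfloor$. We collect all channels in $H$ and all gains in $\rho$.

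**Definition 1 (Channel class).** A channel belongs to $\mathcal C(V,L,K)$ if at most $V$ of the sets $\mathcal P_u$ are nonempty, each has at most $L$ elements, and every half-open arc of length $1/M$ contains the angles of at most $K$ paths, counted over all UEs.

Such an arc contains exactly one grid angle. Hence the on-grid channels of [1] belong to this class with $K=K_VK_L$.

## III. Multiuser Channel Estimation Problem Statement

All UEs send unit-modulus signatures $c_u$ on a common set $\mathcal N_p$ of $N_p$ subcarriers of one OFDM symbol. On a set $\mathcal M_p$ of $M_p$ antennas, the base station observes

$$Y(n,m)=W(n,m)+Z(n,m),\qquad W(n,m)=\sum_uc_u(n)H_u(n,m).$$

The noise $Z$ is arbitrary, and its level is $\sigma=\|Z\|/\sqrt{N_pM_p}$. The receiver knows $V,L,K$, but neither $\sigma$ nor the set of active UEs.

**Definition 2 (Reliability).** An estimator $Y\mapsto\hat H$ is *$(\kappa,\eta)$-reliable* if, for all channels in $\mathcal C(V,L,K)$ and all $Z$,

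$$\frac{\|\hat H-H\|}{\sqrt{NM}}\le\kappa\sigma+\eta\|\rho\|.$$

**Problem 3.** Given $\eta\in(0,1)$, choose $\mathcal N_p$, $\mathcal M_p$ and the signatures, with $N_p$ as small as possible, so that a tractable $(C,\eta)$-reliable estimator exists.

## IV. Algorithm Design and Analysis Off the Grid

Let $A$ be a large universal constant, fixed in Appendix C. The constants $C$ in Lemmas 4 and 6 and in Appendices A–C do not depend on it. For a failure probability $\gamma\in(0,1/2]$, put

$$\lambda=\log\frac{A(K+L)}{\eta},\qquad \Lambda=\log(AL\lambda),\qquad \eta_0=\frac\eta A,$$

$$s=AK\lambda\Lambda^2,\qquad s'=AVL\lambda,\qquad q=\Big\lceil s\log^2(s)\log\frac{UN}{\gamma}\Big\rceil .$$

Where [1] assumes $M,N\gg L$, we assume

$$M\ge AL\lambda,\qquad N\ge2AL\lambda q.\tag{2}$$

Up to logarithmic factors, this says $M\gtrsim L$ and $N\gtrsim KL$.

### A. Hierarchical Structure Through Filtering

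Let $T\in\{M,N\}$. A *filter* is a matrix polynomial $F(z)=\sum_{0\le k<T/8}F_kz^k$. It acts on matrix sequences on $\mathbb Z_T$ from the left or from the right:

$$(F\star g)(t)=\sum_kF_k\,g(t+k),\qquad (g\star F)(t)=\sum_kg(t+k)F_k .$$

We use two convex sets of filters. Both require $\|F(\omega^l)\|_{\rm op}\le4$ for all $l$.

- $\mathcal F_1(P)$ consists of the scalar filters that also satisfy $\sum_l|F(\omega^l)|^2\le64P\lambda$.
- $\mathcal F_2$ consists of the block-diagonal filters, with one block per UE, that also satisfy $\|F(\omega^l)\|^2\le256K\lambda\Lambda$ for all $l$.

The *forward fit* of a sequence $\tilde g$ over $\mathcal F$ is

$$\bar g=\hat F\star\tilde g,\qquad \hat F\in\arg\min_{F\in\mathcal F}\sum_{0\le t<7T/8}\|\tilde g(t)-(F\star\tilde g)(t)\|^2 .$$

The *backward fit* is the same operation under the reversal $t\mapsto T-1-t$. The *scalar fit of order $P$* uses $\mathcal F_1(P)$, forward on the lower half $t<\lfloor T/2\rfloor$ and backward on the upper half.

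**Lemma 4.** Let $g(t)=\sum_pX_pe^{j2\pi\theta_pt}$ for $t\in[T]$. For an arbitrary $\tilde g$ of the same format, put

$$\mathcal E=\frac{\|g-\tilde g\|}{\sqrt T}+\eta_0\Big(\sum_p\|X_p\|^2\Big)^{1/2}.$$

On $0\le t<3T/4$, the error $g-\bar g$ of the forward fit agrees with a sequence $f$ on $\mathbb Z_T$ that obeys the following bounds.

(a) Suppose $g$ is scalar and has at most $P$ terms, of which at most $K+L$ lie in any half-open arc of length $1/T$. For the fit over $\mathcal F_1(P)$,
$$\|f^\wedge\|_1\le C\sqrt{P\lambda}\;\mathcal E .$$

(b) Suppose $T=M$, the $\theta_p$ are the angles of a channel in $\mathcal C(V,L,K)$, and for $p\in\mathcal P_u$ the matrix $X_p$ has rank at most one and lies in diagonal block $u$. For the fit over $\mathcal F_2$, the sequence $f$ is block diagonal and
$$\sum_l\|f^\wedge(l)\|_*^2\le CK\lambda\Lambda\,\mathcal E^2 .$$

The mirrored statements hold for the backward fit.

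*Proof.* See Appendix A. ∎

The fit need not make the error smaller. Its purpose is to give the error enough structure that a few pilots can estimate it.

### B. Algorithm Design

**Partition.** Put $a_T=2\lfloor T/(AL\lambda)\rfloor$. Cut each half of $[T]$ at those distances $a_T,2a_T,4a_T,\dots$ from its outer end that do not exceed $T/4$. The two outermost pieces are the *rims*, and the other pieces are the *blocks*. There are at most $3\Lambda$ blocks.

A block $I$ starting at distance $2b$ from its end of $[T]$ satisfies $2b\le|I|\le6b$. We call $b$ its *margin*, and write $I^*$ for $I$ extended by $b$ indices on each side. Then $I^*$ lies within distance less than $3T/4$ of that end, and each index belongs to at most eight sets $I^*$.

We denote subcarrier blocks by $I$ and antenna blocks by $J$. Let $w_J$ be the trapezoid of $J$ whose ramp is the margin of $J$. It is supported in $J^*$, and (1) gives $\|w_J^\wedge\|_1\le\sqrt7$.

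**Decoders.** Suppose block $I$ contains $q_I$ pilots. For $v\in\mathbb C^{U\times I}$, let

$$(\Phi_Iv)(n)=\sum_uc_u(n)v_u(n),\qquad n\in\mathcal N_p\cap I.$$

Let $\|v\|_\Psi$ be the least value of $\sum_{u,k}|x_{u,k}|$ over all representations $v_u(n)=\sum_{k\in[N]}x_{u,k}e^{j2\pi kn/N}$ valid on $I$. Define

$$\mathcal D_I(y)\in\arg\min_v\ \frac{\|\Phi_Iv-y\|}{\sqrt{q_I}}+\frac{\|v\|_\Psi}{\sqrt s}.\tag{3}$$

For $v\in\mathbb C^M$, let $\Phi_0v$ be its restriction to $\mathcal M_p$. Let $\|v\|_\Psi$ be its least coefficient $\ell_1$ norm in the $2M$ atoms obtained by restricting the sequences $e^{j2\pi lm/M}$ to either half of $[M]$. The decoder $\mathcal D_0$ is (3) with $\Phi_0,M_p,s'$ in place of $\Phi_I,q_I,s$.

**Lifting.** Let $I$ have first index $n_0$ and margin $b$. For $h\in\mathbb C^{U\times N}$, let $\mathcal L_Ih$ be block diagonal with $u$-th block

$$\big[b^{-1}h_u(n_0-b+i+k)\big]_{i\in[b],\,k\in[|I|+b]} .$$

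For block-diagonal $X$ and $n\in I$, let $(\mathcal S_IX)_u(n)$ be the sum of the entries of block $u$ with $n_0-b+i+k=n$. Then

$$\mathcal S_I\mathcal L_Ih=h|_I,\qquad \|\mathcal L_Ih\|^2\le\frac{6\|h|_{I^*}\|^2}{|I|},\qquad \|\mathcal S_IX\|_\Psi\le\|X\|_* .\tag{4}$$

The first two relations hold because each $n\in I$ occurs exactly $b$ times in a block and each $n\in I^*$ at most $b$ times. For the third, take the singular value decomposition of each block. The antidiagonal sums of $xy^T$ form the convolution $x*y$, which has length at most $N$, so (1) applies.

A single exponential of unit amplitude lifts to a rank-one matrix of norm at most $\sqrt7$.

**Algorithm 1.** Put $i_*=\lceil\log_2(VL/\eta_0)\rceil$.

*Stage 1 (extension to all antennas).* For each $n\in\mathcal N_p$, start from $\tilde g=0\in\mathbb C^M$ and repeat $i_*$ times: compute the scalar fit $\bar g$ of order $VL$, and set

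$$\tilde g\leftarrow\bar g+\mathcal D_0\big(Y(n,\cdot)-\Phi_0\bar g\big).$$

Call the result $\hat W(n,\cdot)$.

*Stage 2 (extension to all subcarriers and separation of the UEs).* Start from $\hat H=0$. Repeat the following $i_*$ times, computing all new entries from the old $\hat H$.

1. If $n$ is in a rim, take the new $\hat H_u(n,m)$ from the scalar fit of order $L$ of $\hat H_u(\cdot,m)$. Otherwise, if $m$ is in a rim, take it from the scalar fit of order $L$ of $\hat H_u(n,\cdot)$.
2. For each pair of blocks $I,J$:
   - Fit $\tilde g(m)=\mathcal L_I\hat H(\cdot,m)$ over $\mathcal F_2$, forward if $J$ is in the lower half and backward otherwise. Put $\bar H(m)=\mathcal S_I\bar g(m)$.
   - Form $y(m)=w_J(m)\big(\hat W_I(m)-\Phi_I\bar H(m)\big)$, where $\hat W_I$ consists of the rows in $\mathcal N_p\cap I$.
   - Define $\Delta$ by $\Delta^\wedge(l)=\mathcal D_I(y^\wedge(l))$ for each beam $l\in[M]$. The new estimate on $I\times J$ is $\bar H+\Delta$.

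The algorithm solves polynomially many semidefinite programs, each of size polynomial in $U,N,M$.

### C. Performance Analysis and Overhead Requirements

**Definition 5 (System design).** Let $n_B$ be the number of subcarrier blocks. From each block $I$, choose a uniformly random subset of

$$q_I=\lceil q\,(1+n_B|I|/N)\rceil$$

pilots. The signature symbols $c_u(n)$ are independent uniform signs. The set $\mathcal M_p$ is a uniformly random subset of $[M]$ of size $M_p$. All these choices are independent.

Condition (2) gives $|I|\ge4q$ and $qn_B/N\le1/4$, so $q_I\le|I|$. Moreover,

$$N_p\le3n_Bq\le9\Lambda q,\qquad q_I\ge\frac{N_p|I|}{3N}.\tag{5}$$

The pilots are denser in the short blocks near the band edges.

**Lemma 6.** Suppose

$$M_p\ge\min\{s'\log^2(s')\log(M/\gamma),\,M\}.\tag{6}$$

With probability at least $1-\gamma$, for all $I$, $v$ and $z$,

$$\frac{\|\mathcal D_I(\Phi_Iv+z)-v\|}{\sqrt{|I|}}\le C\Big(\frac{\|z\|}{\sqrt{q_I}}+\frac{\|v\|_\Psi}{\sqrt s}\Big),$$

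and the same holds for $\mathcal D_0,\Phi_0$ with $M,M_p,s'$ in place of $|I|,q_I,s$.

*Proof.* See Appendix B. ∎

**Theorem 7.** Assume (2) and (6). The design of Definition 5 uses

$$N_p=O\!\Big(K\lambda\,\log^3(L\lambda)\,\log^2(K\lambda)\,\log\frac{UN}{\gamma}\Big),\qquad \lambda=\log\frac{A(K+L)}\eta,\tag{7}$$

pilot subcarriers. With probability at least $1-\gamma$ over the design, the output of Algorithm 1 satisfies

$$\frac{\|\hat H-H\|}{\sqrt{NM}}\le C\,\frac{\|Z\|}{\sqrt{N_pM_p}}+\eta\|\rho\|$$

simultaneously for all channels in $\mathcal C(V,L,K)$ and all noise matrices $Z$.

*Proof.* See Appendix C. ∎

We comment on the scope of this result.

- The error is measured over all UEs, subcarriers and antennas, including the edges of the band and of the array.
- As in [1], only $M_p$ scales with the total number $VL$ of paths. The bound (7) involves $L$ only through logarithms.
- Choosing $\eta$ of order $\sigma/\|\rho\|$ brings the floor down to the noise level. The pilot count then grows essentially with the logarithm of the signal-to-noise ratio.
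- Let $K,L$ be fixed, and let $U$, $1/\gamma$ and $1/\eta$ be polynomial in $N$. Then $N_p=O(\log^2N\,(\log\log N)^5)$, which is below the on-grid count of [1].
- Algorithm 1 is more expensive than the thresholding algorithms of [1]. We have not optimized the constants and report no simulations.

On the grid the floor can be removed, which gives the conclusion of [1, Thm. 9] without the condition $U\le N/D$. When that condition does hold, the on-grid count obtained from [1] and [7] has fewer logarithmic factors in $K$ and $L$ than ours.

**Corollary 8.** Use the design for the parameters $(2V,2L,2K)$ and $\eta=1/16$. On the event of Theorem 7, for every on-grid channel in $\mathcal C(V,L,K)$ with delay-angle coefficient vector $x$, repeated use of Algorithm 1 yields estimates with

$$\|x-x^{(i)}\|\le2^{-i}\|x\|+C\sigma .$$

*Proof.* Start from $x^{(0)}=0$, and suppose $x^{(i)}$ is on-grid and in the class. Then $x-x^{(i)}$ is the gain vector of a channel in $\mathcal C(2V,2L,2K)$. Run Algorithm 1 on the residual observation, take the grid coefficients of the output, and add $x^{(i)}$. By Parseval, the error is at most $C\sigma+\|x-x^{(i)}\|/16$.

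Now keep the $L$ largest entries per UE, then the $V$ UEs of largest norm, then the $K$ largest entries per angle. Each step is a nearest-point map onto a set containing $x$, so it at most doubles the error. The result $x^{(i+1)}$ is in the class and has error at most $8C\sigma+\|x-x^{(i)}\|/2$. ∎

## V. Necessary Pilot Overhead

The following bounds hold for all estimators, whatever their complexity, and for all unit-modulus signatures.

**Theorem 9.** Let all antennas be observed, and let $\kappa\ge1$.

(a) Put $\lambda_0=\log(1/\eta)$. Suppose $\lambda_0\ge C\log(2\kappa)$, $K\ge32$, $L\ge K\lambda_0^2$, $M\ge\lambda_0^2$ and $D\ge K\lambda_0$. Every pilot set that admits a $(\kappa,\eta)$-reliable estimator has
$$N_p\ge c\,\frac{K\log(1/\eta)}{\log(2\kappa)}.$$

(b) If $\eta\le1/2$, every pilot set that admits such an estimator has $N_p\ge\log(UD)/(2\log(6\kappa))$.

(c) Suppose $K\ge4$ and $L,M,D\ge C\kappa N_p$, and let $\mathcal N_p$ be a uniformly random subset of $[N]$ of size $N_p$. With probability at least $1/2$, every $(\kappa,\eta)$-reliable estimator has $\eta\ge c(\kappa N_p)^{-1/2}$.

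*Proof.* See Appendix D. ∎

In the setting of (a), with $L=\lceil K\lambda_0^2\rceil$, $\eta\le1/K$ and constant $\kappa$, the upper bound (7) exceeds the lower bound by a factor $O(\log^5(K\lambda_0)\log(UN/\gamma))$. Part (b) is a standard packing bound and shows that logarithmic growth in $U$ is necessary. Part (c) shows that Theorem 7 would be false with uniform pilots, whatever the algorithm.

## VI. Conclusion

The pilot savings offered by a massive array persist for arbitrary delays and angles and for large groups of UEs. Up to logarithmic factors, the price of leaving the grid is a factor $\log(1/\eta)$ for an error floor $\eta$. This price is necessary, and uniformly random pilots pay a much larger one. It remains open to determine the exact logarithmic factors and to attain the same guarantee at the computational cost of hard thresholding.

## Appendix A: Proof of Lemma 4

Put $T'=\lceil T/8\rceil$, $R=e^{\lambda/T'}$ and $z_p=e^{j2\pi\theta_p}$. By (2), $\lambda\le T'$. We first construct a filter $F$ in the relevant set such that

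$$\|X_p-F(z_p)X_p\|\le2e^{-\lambda}\|X_p\|\quad\text{for all }p.\tag{8}$$

**Step 1: an exact rational filter.** We use a Blaschke–Potapov product for the disc of radius $R$. The function

$$\beta_p(z)=\frac{R(1-\bar z_pz)}{R^2-\bar z_pz}$$

is analytic for $|z|<R^2$, vanishes at $z_p$, equals $1/R$ at zero, and has modulus one on $|z|=R$. For $z=Re^{j2\pi\theta}$ and $\phi=2\pi(\theta-\theta_p)$,

$$\delta_p:=|1-\beta_p(z)|=\frac{(R-1)|1+e^{j\phi}|}{|R-e^{j\phi}|}\le\min\Big\{2,\frac{8\lambda}{T|\theta-\theta_p|}\Big\}.\tag{9}$$

Here we used $|R-e^{j\phi}|\ge4\sqrt R\,|\theta-\theta_p|$ and $\sinh(\lambda/(2T'))\le\lambda/T'$.

Treat each diagonal block separately, numbering its terms $p=1,2,\dots$. In case (a) there is one block. Set $B_0=\mathrm{Id}$ and

$$B_p(z)=\big(\mathrm{Id}-(1-\beta_p(z))\Pi_p\big)B_{p-1}(z),$$

where $\Pi_p$ is the orthogonal projection onto the range of $B_{p-1}(z_p)X_p$. This projection has rank at most one. The final product $B$ is unitary on $|z|=R$ and satisfies $B(z_p)X_p=0$ for all $p$.

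Let $\Theta=\mathrm{Id}-B$, assembled over all blocks. Then $\Theta(z_p)X_p=X_p$, and $\|\Theta\|_{\rm op}\le2$ on $|z|=R$.

**Step 2: its size.** In case (a), $B(0)$ is real and at least $R^{-P}$, so

$$\int_0^1|\Theta(Re^{j2\pi\theta})|^2d\theta=2-2B(0)\le2P\lambda/T'.\tag{10}$$

In case (b), the $u$-th block is $\Theta_u=\sum_{p\in\mathcal P_u}(1-\beta_p)\Pi_pB_{p-1}$. On $|z|=R$ it follows that $\|\Theta_u\|_*\le\Sigma_u:=\sum_{p\in\mathcal P_u}\delta_p$, and hence

$$\|\Theta_u\|^2\le\min\{2\Sigma_u,\Sigma_u^2\}\le4\sum_{p\in\mathcal P_u}\min\{\delta_p,L\delta_p^2\}.$$

For the last inequality, split $\Sigma_u$ into the terms with $\delta_p>1/L$ and the rest. If the first part is larger, use $2\Sigma_u$. Otherwise use $\Sigma_u^2$, Cauchy–Schwarz and $|\mathcal P_u|\le L$.

For each integer $i\ge0$, at most $2K$ paths have $M|\theta-\theta_p|\in[i,i+1)$. Therefore (9) gives, for large $A$,

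$$\begin{aligned}\|\Theta\|^2&\le8K\Big(2+\int_0^\infty\min\Big\{2,\frac{8\lambda}x,\frac{64L\lambda^2}{x^2}\Big\}dx\Big)\\&=8K\big(2+16\lambda+8\lambda\log(2L)\big)\le64K\lambda\Lambda .\end{aligned}\tag{11}$$

**Step 3: finite length.** We use Babenko's classical approximation formula. Write $\Theta(z)=\sum_k\Theta_kz^k$ and put

$$F(z)=\sum_{k<T'}\big(1-R^{-2(T'-k)}\big)\Theta_kz^k .$$

The Poisson kernel $\mathsf P(x)=\sum_{k\in\mathbb Z}R^{-|k|}e^{j2\pi kx}$ is a probability density on $[0,1]$. Comparing Taylor coefficients shows that, for $|z|=1$,

$$\Theta(z)-F(z)=e^{-\lambda}\int_0^1\mathsf P(x)e^{-j2\pi T'x}\,\Theta(Rze^{j2\pi x})\,dx .$$

This proves (8). Since $\Theta(z)$ is itself a Poisson average of $\Theta(R\,\cdot)$, each supremum or $L^2$ norm of $F$ on the unit circle is at most twice the corresponding norm of $\Theta$ on $|z|=R$. Thus $\|F\|_{\rm op}\le4$. In case (a), (10) gives $\sum_l|F(\omega^l)|^2=T\int|F|^2\le64P\lambda$. In case (b), (11) gives $F\in\mathcal F_2$.

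Applying the construction to the transposed coefficients yields a right filter $G$ with the same norm bounds and with $\|X_p-X_pG(z_p)\|\le2e^{-\lambda}\|X_p\|$.

**Step 4: the defects.** For $0\le t<7T/8$ there is no wrap-around. On this range, both $g-F\star g$ and $g-g\star G$ have the form $\sum_pX_p'z_p^t$, where $X_p'$ has rank at most one and $\|X_p'\|_*\le2e^{-\lambda}\|X_p\|$.

Let $w$ be the trapezoid of this range with ramp $T'$. It is supported in $(-T/8,T)$. Multiply each of the two exponential sums by $w$ and periodize modulo $T$. The resulting sequences $d$ and $d'$ agree with $g-F\star g$ and $g-g\star G$, respectively, on $0\le t<7T/8$.

The Fourier transform of $w$ is a scaled product of two Dirichlet kernels, so

$$\|d^\wedge(l)\|_*,\ \|d'^\wedge(l)\|_*\le Ce^{-\lambda}\sum_p\frac{\|X_p\|}{(1+T|l/T-\theta_p|)^2}.$$

The kernel on the right sums to at most $C$ over $l$, and to at most $C(K+L)$ over $p$. Since $e^{-\lambda}\sqrt{K+L}\le\eta_0$, Schur's test gives

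$$\sum_l\big(\|d^\wedge(l)\|_*^2+\|d'^\wedge(l)\|_*^2\big)\le C\mathcal E^2 .\tag{12}$$

In case (a), summing over $l$ also gives $\|d'^\wedge\|_1\le C\sqrt P\,\mathcal E$.

**Step 5: the fitted filter.** Put $\varepsilon=g-\tilde g$. Let $r$ equal $g-\hat F\star g$ on $0\le t<7T/8$ and zero elsewhere. Both $\mathrm{Id}-F$ and $\mathrm{Id}-\hat F$ act with norm at most $5$. Comparing $\hat F$ with the feasible filter $F$ therefore yields

$$\|r\|\le10\|\varepsilon\|+\|d\|\le C\sqrt T\,\mathcal E .$$

Left and right filtering commute, so

$$g-\hat F\star g=(g-\hat F\star g)\star G+(\mathrm{Id}-\hat F)\star(g-g\star G).$$

At $t<3T/4$, the outer filters on the right read only indices below $7T/8$. On this range $g-\bar g$ thus agrees with

$$f=\hat F\star\varepsilon+r\star G+(\mathrm{Id}-\hat F)\star d',$$

whose transform is

$$f^\wedge(l)=\hat F(\omega^l)\varepsilon^\wedge(l)+r^\wedge(l)G(\omega^l)+(\mathrm{Id}-\hat F(\omega^l))d'^\wedge(l).$$

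For (a), apply Cauchy–Schwarz in $l$ to the first two terms and the bound on $\|d'^\wedge\|_1$ to the third. For (b), apply $\|XY\|_*\le\|X\|\|Y\|$ to the first two terms and (12) to the third.

Reversal only negates the frequencies and changes the phases of the coefficients, so the backward case follows. ∎

## Appendix B: Proof of Lemma 6

Fix a block $I$. Let $\mu$ be the uniform measure on $\Omega=I\times\{\pm1\}^U$, and let $\nu$ be the empirical measure of the $q_I$ points $(n,(c_u(n))_u)$. Associate with $v$ the function $f(n,c)=\sum_uc_uv_u(n)$. Then

$$\int|f|^2d\mu=\frac{\|v\|^2}{|I|},\qquad\int|f|^2d\nu=\frac{\|\Phi_Iv\|^2}{q_I}.$$

The $d=UN$ atoms correspond to functions $\psi_i$ with $|\psi_i|\le1$.

For a fixed $S\subseteq\Omega$, average first over the signatures and then apply Maclaurin's inequality to the random subset of $I$. This gives

$$\mathbb E\,e^{-q_I\nu(S)}\le\big(1-(1-e^{-1})\mu(S)\big)^{q_I}\le e^{-q_I\mu(S)/2}.$$

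By Markov's inequality,

$$\Pr\{\mu(S)>2\nu(S)+2x/q_I\}\le e^{-x}.\tag{13}$$

Consider the levels $t\in\{1/2,1/4,\dots\}$ with $t>s^{-1/2}/2$. Let $\mathcal G_t$ be the set of averages of $k_t=\lceil512t^{-2}\log(4s)\rceil$ elements of $\{\pm2\psi_i,\pm2j\psi_i\}$, with repetition allowed. It has at most $(4d)^{k_t}$ members. Apply (13) with $x=k_t\log(4d)+\log(1/(t\gamma'))$. With probability at least $1-\gamma'$, for all levels $t$ and all sets $S=\{|f_t|>3t/4\}$ with $f_t\in\mathcal G_t$,

$$\mu(S)\le2\nu(S)+\frac{C\log(s)\log(d/\gamma')}{t^2q_I}.$$

Work on this event, and let $\|v\|_\Psi=1$. We use Maurey's empirical method. The function $f$ lies in the convex hull of $\{\pm2\psi_i,\pm2j\psi_i\}$. Average $k_t$ independent draws from a distribution on this set with mean $f$. By Hoeffding's inequality, at each point the average differs from $f$ by more than $t/4$ with probability at most $1/s$. Hence some $f_t\in\mathcal G_t$ is within $t/4$ of $f$ outside a set of $(\mu+\nu)$-measure at most $2/s$. It follows that

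$$\mu(|f|>t)\le2\nu(|f|>t/2)+\frac6s+\frac{C\log(s)\log(d/\gamma')}{t^2q_I}.$$

Multiply by $t^2$ and sum over the $O(\log s)$ levels. Since $|f|\le1$, we have pointwise

$$|f|^2\le\frac1s+4\sum_tt^2\mathbf 1_{|f|>t},\qquad\sum_tt^2\mathbf 1_{|f|>t/2}\le6|f|^2 .$$

Taking $\gamma'=\gamma/(2N)$ and using $q_I\ge q$ and homogeneity, we obtain

$$\frac{\|v\|}{\sqrt{|I|}}\le C\Big(\frac{\|\Phi_Iv\|}{\sqrt{q_I}}+\frac{\|v\|_\Psi}{\sqrt s}\Big)\quad\text{for all }v.\tag{14}$$

For the antennas, use the same argument with $\Omega=[M]$, $d=2M$, $\gamma'=\gamma/2$ and $s'$. If $M_p=M$, the inequality is trivial. The total failure probability is at most $\gamma$.

Finally, let $\hat v=\mathcal D_I(\Phi_Iv+z)$ and apply (14) to $\hat v-v$. By the triangle inequality, the bracket is at most the sum of the objective values (3) at $\hat v$ and at $v$. By minimality, this is at most twice the value at $v$, which proves the claim. The same applies to $\mathcal D_0$. ∎

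## Appendix C: Proof of Theorem 7

The count (7) follows from (5) and $\Lambda\le2\lambda$. For the error bound, work on the event of Lemma 6. The rest of the argument is deterministic.

**Stage 1.** The row $g=W(n,\cdot)$ is a sum of at most $VL$ exponentials with coefficient moduli $|\rho_p|$. Let $\epsilon=\|g-\tilde g\|/\sqrt M$. Lemma 4(a), applied to both halves, gives

$$\|g-\bar g\|_\Psi\le C\sqrt{VL\lambda}\,(\epsilon+\eta_0\|\rho\|).$$

By Lemma 6, the next error is at most

$$C\frac{\|Z(n,\cdot)\|}{\sqrt{M_p}}+\frac C{\sqrt A}(\epsilon+\eta_0\|\rho\|).$$

Take $A$ large enough that $C/\sqrt A\le1/2$. The initial error is at most $\sqrt{VL}\|\rho\|$. After $i_*$ iterations, squaring and averaging over the pilots gives

$$\sigma_1^2:=\frac{\|\hat W-W\|^2}{N_pM}\le C(\sigma^2+\eta_0^2\|\rho\|^2).\tag{15}$$

**Stage 2, rims.** Let $E=H-\hat H$ be the error before an iteration, let $E_+$ be the error after it, and put $\epsilon=\|E\|/\sqrt{NM}$.

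Each column $H_u(\cdot,m)$ has at most $L$ terms. Since $\max_t|f(t)|\le\|f^\wedge\|_1$, Lemma 4(a) gives, for $n$ in a rim,

$$|E_{+,u}(n,m)|^2\le CL\lambda\Big(\frac{\|E_u(\cdot,m)\|^2}N+\eta_0^2\sum_{p\in\mathcal P_u}|\rho_p|^2\Big).$$

The rims contain a fraction at most $4/(AL\lambda)$ of the subcarriers. The same argument applies to the antenna rims. Together they contribute at most

$$\frac CA(\epsilon^2+\eta_0^2\|\rho\|^2)\tag{16}$$

to $\|E_+\|^2/(NM)$.

**Stage 2, blocks.** Fix $I$ and $J$. The sequence $g(m)=\mathcal L_IH(\cdot,m)$ satisfies the hypotheses of Lemma 4(b), with $\|X_p\|\le\sqrt7|\rho_p|$. Let $f$ be the sequence provided by that lemma, and put

$$v(m)=w_J(m)\big(H(\cdot,m)|_I-\bar H(m)\big).$$

The support of $w_J$ lies in the range where $g-\bar g=f$, so $v=\mathcal S_I(w_Jf)$. Multiplication by $w_J$ convolves $f^\wedge$ with $w_J^\wedge$, whose $\ell_1$ norm is at most $\sqrt7$. Young's inequality and (4) give

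$$\sum_l\|v^\wedge(l)\|_\Psi^2\le7\sum_l\|f^\wedge(l)\|_*^2\le CK\lambda\Lambda\Big(\frac{\|E|_{I^*\times[M]}\|^2}{|I|M}+\eta_0^2\|\rho\|^2\Big).$$

The decoder input is $y=\Phi_Iv+w_J(\hat W-W)_I$, and $E_+=v-\Delta$ on $I\times J$. Apply Lemma 6 to every beam, then use Parseval and (5):

$$\frac{\|E_+|_{I\times J}\|^2}{NM}\le C\frac{\|(\hat W-W)_I|_{J^*}\|^2}{N_pM}+\frac C{A\Lambda}\Big(\frac{\|E|_{I^*\times[M]}\|^2}{NM}+\frac{|I|}N\eta_0^2\|\rho\|^2\Big).$$

Sum over $I$ and $J$. The extended blocks have bounded overlap, and there are at most $3\Lambda$ blocks $J$. Adding (16), we obtain

$$\frac{\|E_+\|^2}{NM}\le C\sigma_1^2+\frac CA(\epsilon^2+\eta_0^2\|\rho\|^2).$$

Take $A$ large enough that $C/A\le1/4$. The initial error is at most $\sqrt L\|\rho\|$. By (15), the error after $i_*$ iterations is at most $C\sigma+C\eta_0\|\rho\|$. This constant does not depend on $A$, so we may also require $A\ge C$. Then $C\eta_0\le\eta$. ∎

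## Appendix D: Proof of Theorem 9

A reliable estimator maps $Y=0$ to zero, as the zero channel shows. For a channel with one active UE, the choice $Z=-W$ therefore gives the necessary condition

$$\frac{\|H\|}{\sqrt{NM}}\le\kappa\frac{\|H|_{\mathcal N_p\times[M]}\|}{\sqrt{N_pM}}+\eta\|\rho\|.\tag{17}$$

**Part (a).** We make many angular sectors produce almost the same array response, so that the array cannot separate them. Put

$$h=\Big\lfloor\frac{\lambda_0}{10}\Big\rfloor,\qquad Q_0=\Big\lfloor\frac h{54\log(20\kappa)}\Big\rfloor\ge1,\qquad\beta=\frac{Q_0h}M\le\frac1{100}.$$

Let $\zeta=1-\beta$, $\Gamma=(1-\zeta^2)^{-1/2}$ and $g(m)=\zeta^m$ for $m\in[M]$. Since $\zeta^{2M}\le e^{-2}$ and $\Gamma^2\ge1/(2\beta)$,

$$\|g\|\ge0.9\,\Gamma,\qquad\sqrt M\le\sqrt2\,h\Gamma .$$

*Approximating $g$ from one sector.* We use Carleman's formula. For $i\in[Q_0]$, let $S_i=[ih/M,(i+1)h/M)$. Let $O_i$ be the outer function on the unit disc whose boundary modulus is $e^h$ on $S_i$ and one elsewhere. The Poisson kernel at $\zeta$ is at least $1/(54\beta)$ on $[0,\beta]$, so

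$$|O_i(\zeta)|\ge e^{h/(54Q_0)}\ge20\kappa .$$

By Cauchy's formula,

$$g(m)=\int_0^1e^{j2\pi m\theta}\varphi_i(\theta)\,d\theta,\qquad\varphi_i(\theta)=\frac{O_i(e^{j2\pi\theta})}{O_i(\zeta)(1-\zeta e^{-j2\pi\theta})}.$$

By Bessel's inequality, restricting the integral to $S_i$ changes $g$ by at most $\Gamma/(20\kappa)$ in norm. Also $\int_{S_i}|\varphi_i|\le e^h|S_i|/\beta\le e^h$.

*Passing to finitely many paths.* Write $\theta=(k+x)/(16M)$ with $k$ an integer and $x\in[0,1)$. Put $y=e^{j2\pi m/(16M)}$, so that $|y-1|\le1/2$ and

$$e^{j2\pi m\theta}=y^k\sum_{r\ge0}\binom xr(y-1)^r,\qquad\Big|\binom xr\Big|\le1 .$$

Truncation after $r=8h$ causes an error of at most $2^{-8h}$. It leaves a polynomial in $y$ whose coefficients have $\ell_1$ norm at most $2^{8h+1}$.

Integrating the truncated series against $\varphi_i$ over $S_i$ yields an exponential sum $g_i$. Its angles are $k/(16M)$ with $16ih\le k<16ih+24h$, and its coefficients have $\ell_1$ norm at most $e^{8h}$. Since $e^h\ge20\kappa$,

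$$\|g_i-g\|\le\frac\Gamma{20\kappa}+\sqrt M\,e^h2^{-8h}\le\frac\Gamma{10\kappa}.$$

*The channel.* Let $Q=\lfloor K/32\rfloor Q_0\le D$, and let $i(k)$, $k\in[Q]$, take each value in $[Q_0]$ equally often. For a unit vector $x\in\mathbb C^Q$, put

$$H(n,m)=\sum_{k\in[Q]}x_ke^{-j2\pi kn/N}g_{i(k)}(m).$$

This channel has at most $24hQ\le L$ paths. A half-open arc of length $1/M$ contains at most 16 of the angles used, and each angle is used by at most two of the $g_i$. Hence $H\in\mathcal C(1,L,K)$. Furthermore $\|\rho\|\le e^{8h}$, and orthogonality in $n$ gives $\|H\|/\sqrt N\ge0.8\,\Gamma$.

Suppose $N_p\le Q/2$. The vectors $x$ for which $\sum_kx_ke^{-j2\pi kn/N}$ vanishes on $\mathcal N_p$ form a subspace of dimension at least $Q/2$. On this subspace, $\|H|_{\mathcal N_p\times[M]}\|^2/N_p$ is unchanged when each $g_i$ is replaced by $g_i-g$. After this replacement it is a positive semidefinite form on $\mathbb C^Q$ with trace at most $Q\Gamma^2/(10\kappa)^2$. Some unit vector in the subspace therefore gives it a value of at most $2\Gamma^2/(10\kappa)^2$.

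For that vector, (17) implies

$$\eta e^{8h}\ge\frac{0.65\,\Gamma}{\sqrt M}\ge\frac{0.45}h>e^{-2h},$$

which contradicts $\eta\le e^{-10h}$. Thus $N_p>Q/2\ge cK\lambda_0/\log(2\kappa)$.

**Part (b).** Consider the $UD$ channels consisting of one path with unit gain, angle zero and an on-grid delay. Their pairwise normalized distance is $\sqrt2$. Their normalized noiseless observations can be identified with unit vectors in $\mathbb C^{N_p}$. Reliability forces these vectors to be at least $(\sqrt2-2\eta)/\kappa\ge0.4/\kappa$ apart. Comparing volumes gives $UD\le(6\kappa)^{2N_p}$.

**Part (c).** Put $d=\lceil1024\kappa N_p\rceil$ and

$$f(x)=\Big(\frac1d\sum_{k\in[d]}e^{-j\pi kx/2}\Big)^2,\qquad H(n,m)=f\Big(\frac nN+\frac mM\Big).$$

The paths have delays $p/(4N)$ and angles $-p/(4M)$ for $p\in[2d-1]$, so $H\in\mathcal C(1,L,4)$. The gains lie in $[0,1/d]$ and sum to one, so $\|\rho\|\le d^{-1/2}$.

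On $[0,1/d]$ we have $|f|\ge1/2$, which gives $\|H\|/\sqrt{NM}\ge1/(4d)$. On $(0,2]$ we have $|f(x)|\le4/(dx)^2$. With $x_0=1/(8N_p)\ge\max\{1/N,1/M\}$, comparison of sums with integrals gives

$$\frac1{NM}\sum_{n\ge x_0N}\sum_m|H(n,m)|^2\le\frac{64}{d^4x_0^2}.$$

The probability that some pilot lies below $x_0N$ is at most $2x_0N_p=1/4$. Apply Markov's inequality to the energy at the remaining pilots. With probability at least $1/2$,

$$\kappa\frac{\|H|_{\mathcal N_p\times[M]}\|}{\sqrt{N_pM}}\le\frac{128\kappa N_p}{d^2}\le\frac1{8d}.$$

On this event, (17) gives $\eta\ge d^{-1/2}/8$. ∎

## References

[1] G. Wunder, S. Stefanatos, A. Flinth, I. Roth, G. Caire, "Low-overhead hierarchically-sparse channel estimation for multiuser wideband massive MIMO," arXiv:1806.00815.

[2] G. Wunder, I. Roth, A. Flinth, M. Barzegar, S. Haghighatshoar, G. Caire, G. Kutyniok, "Hierarchical sparse channel estimation for massive MIMO," arXiv:1803.10994.

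[3] A. Flinth, B. Groß, I. Roth, J. Eisert, G. Wunder, "Hierarchical isometry properties of hierarchical measurements," arXiv:2005.10379.

[4] J. Eisert, A. Flinth, B. Groß, I. Roth, G. Wunder, "Hierarchical compressed sensing," arXiv:2104.02721.

[5] J. Bourgain, "An improved estimate in the restricted isometry problem," in *Geometric Aspects of Functional Analysis*, Springer, 2014.

[6] I. Haviv, O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

[7] W. Burstein, A. Iosevich, B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[8] Y. Chen, Y. Chi, "Robust spectral compressed sensing via structured matrix completion," arXiv:1304.8126.

[9] Y. Chi, Y. Chen, "Compressive two-dimensional harmonic retrieval via atomic norm minimization," *IEEE Trans. Signal Process.*, vol. 63, no. 4, 2015.

[10] D. Cai, X. Chen, X. Shao, Y. Wang, "Improved algorithms for learning Fourier-sparse signals," arXiv:2608.06385.

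[11] X. Wu, J.-F. Cai, Z. Xu, Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032.

[12] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovskii, "Adaptive denoising of signals with local shift-invariant structure," arXiv:1806.04028.

[13] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[14] J. Romberg, R. Neelamani, "Sparse channel separation using random probes," *Inverse Problems*, vol. 26, 2010.

[15] A. Belloni, V. Chernozhukov, L. Wang, "Square-root lasso: pivotal recovery of sparse signals via conic programming," *Biometrika*, vol. 98, 2011.
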